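# From $n$ Nodes to Nearly $n^2$: The Limit of Graphon Learning from Small Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sogan and Rebafka (2026) estimate a graphon from many unaligned networks, use it to generate new graphs, and ask whether consistency is possible when the networks have bounded size. We determine, up to logarithmic factors, how large a graph can be generated faithfully from $M$ networks with $n$ nodes. We consider Lipschitz graphons that are bounded away from $0$ and $1$ and whose degree function increases at least linearly. An explicit pair of such graphons has identical $n$-node distributions, yet one graph with $Cn^2/\log n$ nodes tells them apart. This barrier is nearly attained: the $n$-node distribution determines the $N$-node distribution, up to vanishing total variation error, for all $N\le cn^2/\log^{10}n$. More generally, when $\log M\ge\log^{11}n$, the largest learnable size is $n\min\{n,\log M\}$ up to powers of $\log n$. Without the Lipschitz assumption, a barrier appears already at $O(n\log n)$ nodes. The results are information-theoretic.

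## 1 INTRODUCTION

Many network datasets consist of numerous small graphs with unrelated node sets. Graphons are a popular model for such data, partly because one graphon defines a random graph of every size. A model fitted to small networks can therefore be used to simulate larger ones.

Sogan and Rebafka (2026) study this setting with their Joint Graph Sorting (JGS) estimator, which they also use to generate synthetic training graphs. Their consistency theorem concerns Lipschitz graphons with increasing degrees and requires the largest network to grow. They observe that the error of JGS levels off when only the number of networks grows, and they leave open whether any estimator is consistent in that regime.

None is, and the reason is a simple failure of identifiability. The substantial question is how much of the model can still be learned. Networks with $n$ nodes obviously determine the distribution of graphs with at most $n$ nodes. We ask for the largest size at which they still determine it approximately, so that no test can tell a generated graph from a real one.

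**Main contributions.** We work with the assumptions of Sogan and Rebafka, and require in addition that edge probabilities be bounded away from $0$ and $1$.

1. We prove that no method can learn the $N$-node distribution from $M$ networks with at most $n$ nodes once $N\ge Cn\min\{n,\log(Mn)\}/\log n$. Polynomially many networks thus extend the size by at most a constant factor, and no number of networks extends it beyond $Cn^2/\log n$.
2. We show that this bound is sharp up to logarithmic factors when $\log M\ge\log^{11}n$. In particular, densities of trees with at most $n$ nodes nearly determine the whole distribution of graphs with $n^{2-o(1)}$ nodes.
3. We show that smoothness is needed for the quadratic range. Without it, a barrier appears at $Cn\log n$, even when the degree function is known and affine.

**Related Works.** Degree sorting was analyzed by Chan and Airoldi (2014), and minimax rates for one network are due to Gao et al. (2015) and Klopp et al. (2017). These results concern squared error which, as explained after Theorem 3.1, is too crude for our question. Graphon-based generation is used by Han et al. (2022). Rozada et al. (2026) test generation beyond the training size experimentally. We know of no earlier result that locates the limit of such extrapolation in total variation for a nonparametric graphon class.

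Exact determination of a graphon by finitely many subgraph densities is called finite forcibility. Lovász and Szegedy (2011) showed that a finitely forcible graphon of finite rank is a step function, so non-identifiability itself is not a new phenomenon. Grzesik et al. (2023), improving a bound of Spencer, showed that graphs with $2q+1$ nodes force a $q$-block model with distinct degrees. We borrow from this literature the idea of selecting nodes by polynomials in their degree.

Our lower bound starts from moment matching for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), where the scales $n$ and $\sqrt{n\log M}$ already occur. The upper bound uses three existing ideas: the second moment method for weak block models (Mossel et al., 2015; see Dan, 2026, for unaligned collections), conditioning on an iteration before taking a second moment (Bolthausen, 2019), and truncating the Taylor series of a log-partition function (Barvinok, 2016). We connect them by an exact splitting of each edge into adaptively generated bits.

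## 2 BACKGROUND

**Graphon.** Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. Draw independent uniform positions $U_1,\dots,U_n$, and then independent edges $A_{ij}\sim\mathrm{Bernoulli}(W(U_i,U_j))$ for $i<j$. We write $P_W^n$ for the distribution of this graph. The degree function is $g(u)=\int_0^1W(u,v)\,dv$, and the density of a graph $H$ is $\int\prod_{ab\in H}W(u_a,u_b)\,du$.

Fix $L\ge1$, $0<L_1\le1/100$ and $0<\kappa\le1/5$. These numerical restrictions only ensure that our examples satisfy the relevant conditions below.

**Condition 2.1.** The class $\mathcal W$ consists of the graphons such that

- (a) $|W(u,v)-W(u',v')|\le L(|u-u'|+|v-v'|)$;
- (b) $g(u')-g(u)\ge L_1(u'-u)$ for $u\le u'$;
- (c) $\kappa\le W\le1-\kappa$.

Parts (a) and (b) are the assumptions on $W$ in the consistency theorem for JGS. Part (c) is additional. Lower bounds for $\mathcal W$ apply a fortiori without it.

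**Generation risk.** We observe $M$ independent graphs from $P_W^n$. Here $N$ denotes the size of the graph to be generated. Define

$$\mathcal R(n,M,N)=\inf_{\widehat Q}\ \sup_{W\in\mathcal W}\ \mathbb E\,\mathrm{TV}(\widehat Q,P_W^N),$$

where $\widehat Q$ is any data-dependent distribution on $N$-node graphs. Sampling from the JGS estimate is one possible choice.

Deleting a node maps $P_W^N$ to $P_W^{N-1}$, so $\mathrm{TV}(P_W^N,P_{W'}^N)$ is nondecreasing in $N$. For the same reason, our lower bounds cover heterogeneous sizes at most $n$, and our upper bound covers sizes at least $n$.

## 3 SIZE EXTRAPOLATION

### 3.1 Construction

For an integer $K\ge3$ and $x\in[1/2,3/4]$, put

$$\theta(x)=\arccos(8x-5),\qquad \rho_\pm(x)=4\pm2\sin(K\theta(x)).$$

If $\Phi$ is a polynomial of degree at most $K-2$, then $\Phi((5+\cos\theta)/8)\sin\theta$ is a sine polynomial of degree at most $K-1$. Changing variables gives

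$$\int_{1/2}^{3/4}\Phi(x)\sin(K\theta(x))\,dx=0.\tag{1}$$

Thus $\rho_\pm$ are probability densities with mean $5/8$. Let $f_\pm$ be their quantile functions, and set

$$W_\pm(u,v)=f_\pm(u)f_\pm(v).$$

The slopes of $f_\pm$ lie in $[1/6,1/2]$. Hence $W_\pm$ is $3/8$-Lipschitz, takes values in $[1/4,9/16]$, and has degree slope at least $5/48$. Both graphons belong to $\mathcal W$.

### 3.2 Estimation

For a large target size $N$, set

$$\ell=\log N,\quad s=\lceil5\ell\rceil,\quad \delta=e^{-30\ell^2},\quad \varepsilon=\frac{c_0}{\sqrt N\,\ell^2},\quad \sigma=\frac{L_1\varepsilon}{8L},\tag{2}$$

where $c_0=c_0(\kappa)$ is the constant of Lemma A.4.

**Soft blocks.** Empirical degrees in an $n$-node graph have noise of order $n^{-1/2}$, but polynomials in the true degree can be estimated without bias. We therefore replace histogram blocks by polynomials. Lemma A.3 provides $k=O(\sqrt N\ell^4)$ polynomials $\psi_1,\dots,\psi_k$ of degree less than $k$, and points $x_1,\dots,x_k$, such that on $[0,1]$

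$$\psi_z\ge0,\qquad\sum_z\psi_z=1,\qquad \psi_z(x)\le\delta\ \text{ if }|x-x_z|>\sigma.\tag{3}$$

A *tagged tree* $\tau$ is a tree with at most $s$ edges, possibly a single vertex, whose vertices carry tags $z_a\in\{1,\dots,k\}$. Define

$$T_W(\tau)=\int\prod_{ab\in\tau}W(u_a,u_b)\prod_a\psi_{z_a}(g(u_a))\,du.$$

Each factor $g(u_a)$ amounts to attaching a leaf at $a$. So $T_W(\tau)$ is a fixed linear combination of densities of trees with at most $(s+1)k$ nodes.

**The estimator.** Let $n_0=\lfloor n/(s+1)\rfloor-1$, which will exceed $k$. Write $\psi_z$ in the Bernstein basis:

$$\psi_z(x)=\sum_{j=0}^{n_0}\beta_z(j)\binom{n_0}{j}x^j(1-x)^{n_0-j}.$$

In each observed graph, reserve for every vertex $a$ of $\tau$ one node and a separate group of $n_0$ nodes. Let $d_a$ count the neighbors of that node in its group. Given the positions $U_a$, these counts are independent $\mathrm{Binomial}(n_0,g(U_a))$ variables, independent of the edges $A_{ab}$. Therefore

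$$\prod_{ab\in\tau}A_{ab}\prod_a\beta_{z_a}(d_a)\tag{4}$$

is unbiased for $T_W(\tau)$. Let $\widehat T(\tau)$ be its average over the $M$ graphs.

Fix a sequence that is dense in $\mathcal W$ for the supremum norm. The estimator $\widehat W$ is its first element satisfying $\max_\tau|T_{\widehat W}(\tau)-\widehat T(\tau)|\le\delta/2$, or an arbitrary fixed element if none does. We make no claim of computational efficiency.

### 3.3 Theoretical results

**Theorem 3.1 (Lower bound).** There are an absolute constant $C$ and a sequence $\eta_n\to0$ such that the following hold for all $n\ge2$.

(i) With $K=n+1$, we have $P^n_{W_+}=P^n_{W_-}$, whereas

$$\mathrm{TV}(P^N_{W_+},P^N_{W_-})\ge1-\eta_n\qquad\text{for all }N\ge Cn^2/\log n.$$

(ii) For every $M\ge1$,

$$\mathcal R(n,M,N)\ge\tfrac12-\eta_n\qquad\text{for all }N\ge\frac{Cn\min\{n,\log(Mn)\}}{\log n}.$$

The graphons in (i) have different degree distributions, so no estimator is consistent at both as $M\to\infty$. This answers the question of Sogan and Rebafka within their own class.

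The proof also shows that $\|W_+-W_-\|_{L^2}\ge c/n$ for this pair. The usual bound $\mathrm{KL}(P_W^N\|P_{\widehat W}^N)\le CN^2\|\widehat W-W\|_{L^2}^2$ can therefore give a uniform guarantee only for $N=o(n)$. Nevertheless, Theorem 3.1 is nearly sharp.

**Theorem 3.2 (Matching upper bound).** There are $c,C>0$, depending only on $L,L_1,\kappa$, such that the following hold for $N\ge n\ge2$.

(i) Suppose $N\log^{10}N\le cn^2$. If $W,W'\in\mathcal W$ have the same densities of all trees with at most $n$ nodes, in particular if $P_W^n=P_{W'}^n$, then

$$\mathrm{TV}(P_W^N,P_{W'}^N)\le C/\log^3N.$$

(ii) If $N\log^{10}N\le cn\min\{n,\log M\}$, then

$$\sup_{W\in\mathcal W}\mathbb E\,\mathrm{TV}(P^N_{\widehat W},P^N_W)\le C/\log^3N.$$

**Corollary 3.3 (Largest learnable size).** Let $n\to\infty$ with $\log M\ge\log^{11}n$, and put $N_\star=n\min\{n,\log M\}$. For suitable constants $c,C>0$,

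$$\mathcal R(n,M,N)\to0\ \text{ if }N\le\frac{cN_\star}{\log^{10}n},\qquad \mathcal R(n,M,N)\ge\tfrac12-o(1)\ \text{ if }N\ge\frac{CN_\star}{\log n}.$$

For example, fix $0<a<1$. To generate graphs with $n^{1+a}$ nodes uniformly over $\mathcal W$, it is necessary and sufficient to observe $\exp(n^{a+o(1)})$ networks.

**Theorem 3.4 (Barrier without smoothness).** There is an absolute constant $C$ with the following property. For every $n\ge2$ there are measurable graphons $V_0,V_1$ that satisfy Condition 2.1(b) and (c), share an affine degree function, and have $P^n_{V_0}=P^n_{V_1}$. Yet $\mathrm{TV}(P^N_{V_0},P^N_{V_1})\to1$ as $n\to\infty$, uniformly in $N\ge Cn\log n$.

## 4 CONCLUSION

Under Condition 2.1, networks with $n$ nodes do not in general identify the graphon. They do nearly identify its random graphs up to size $n^{2-o(1)}$, and no method can pass the exponent $2$. Any polynomial gain in size requires a stretched-exponential number of networks.

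Several questions remain. The power of the logarithm lies between $1$ and $10$. We do not know whether the upper bound holds without Condition 2.1(b) or (c), or whether it can be attained efficiently. We have also not determined the range of JGS itself, beyond the general limit of Theorem 3.1.

## References

- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Bolthausen, E. (2019). A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*. Springer.
- Chan, S. and Airoldi, E. (2014). A consistent histogram estimator for exchangeable graph models. *ICML*.
- Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
- Gao, C., Lu, Y. and Zhou, H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
- Grzesik, A., Král', D. and Pikhurko, O. (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
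- Han, X., Jiang, Z., Liu, N. and Hu, X. (2022). G-Mixup: graph data augmentation for graph classification. *ICML*.
- Klopp, O., Tsybakov, A. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.
- Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* 101.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
- Rozada, S., Qin, Y., Madeira, M., Frossard, P. and Ribeiro, A. (2026). DiPhon: diffusion on graphons for scalable graph generation. arXiv:2607.07232.
- Sogan, R. B. and Rebafka, T. (2026). Low-complexity and consistent graphon estimation from multiple networks. *AISTATS*; arXiv:2603.15578.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
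- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*; arXiv:1902.04553.

# Supplementary Materials

## A PROOFS OF THEORETICAL RESULTS

Constants $c,C$ may change from line to line. They are absolute in Sections A.1 and A.3, and depend only on $L,L_1,\kappa$ in Section A.2. We use two facts from approximation theory.

**(F1)** (Bernstein; Trefethen, 2013, Theorem 8.2.) Suppose a polynomial is bounded by $B$ on the ellipse $\{\cos(\theta+\mathrm ib):\theta\in\mathbb R\}$, where $b>0$. Then it can be approximated uniformly on $[-1,1]$ by a polynomial of degree at most $d$ with error at most $2Be^{-db}/(e^b-1)$.

**(F2)** (Vinayak et al., 2019, Lemma 4.4.) The Chebyshev polynomial of degree $d<n_0$, shifted to $[0,1]$, has coefficients of absolute value at most $(n_0+1)e^{d^2/n_0}$ in the Bernstein basis of degree $n_0$.

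### A.1 Proof of Theorem 3.1

Under $W_\pm$, the nodes have independent weights $X_i$ with density $\rho_\pm$, and edge $ij$ has probability $X_iX_j$.

**Lemma A.1 (Small graphs).** If $K\ge n+1$, then $P^n_{W_+}=P^n_{W_-}$. If $3\le K\le n$, then $\mathrm{TV}(P^n_{W_+},P^n_{W_-})\le Cn^2e^{-cK^2/n}$.

*Proof.* Change the weight distributions from $\rho_+$ to $\rho_-$ one node at a time. Given the other weights $x_j$, the probability of any event is a polynomial $\Phi(x)$ of degree at most $n-1$ in the current weight $x$. One replacement changes this probability by $4|\int\Phi\sin(K\theta)|$. By (1), this is at most the uniform distance on $[1/2,3/4]$ from $\Phi$ to the polynomials of degree at most $K-2$. This proves the first claim.

For $0<b\le1$, a point $x=(5+\cos(\theta+\mathrm ib))/8$ has real part in $[0.4,0.85]$ and imaginary part at most $b$ in absolute value. Summing over the possible neighborhoods of the current node gives

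$$|\Phi(x)|\le\prod_j\big(|xx_j|+|1-xx_j|\big)\le e^{C_0nb^2}$$

for an absolute $C_0\ge1$. Apply (F1) with $b=K/(2C_0n)$. Each of the $n$ replacements then costs at most $Cn\exp(-K^2/(4C_0n))$. ∎

**Lemma A.2 (Large graphs).** There is an absolute $C$ such that $\mathrm{TV}(P^N_{W_+},P^N_{W_-})\to1$ as $K\to\infty$, uniformly in $N\ge CK^2/\log K$.

*Proof.* Let $h=\lfloor C_1K^2/\log K\rfloor$, with $C_1$ a large constant. Our test uses two disjoint node sets $I,J$ of size $h$.

Put $S=\sum_{j\in J}X_j$ and $S_2=\sum_{j\in J}X_j^2$. Let $\widehat S\ge0$ be such that $\widehat S^2$ is twice the number of edges inside $J$. Given the weights, $\widehat S^2$ has mean $S^2-S_2$ and variance at most $h^2$. Since $S\ge h/2$,

$$\mathbb E|\widehat S-S|\le\frac2h\,\mathbb E|\widehat S^2-S^2|\le4.$$

So $|\widehat S-S|\le\log K$ with probability tending to one. Condition on weights and edges inside $J$ for which this holds.

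For $i\in I$, let $d_i$ count the neighbors of $i$ in $J$. The variables $\widehat X_i=d_i/\widehat S$ are conditionally i.i.d. Given $X_i=x$,

$$\widehat X_i=x+\xi+O(h^{-1}\log K),\qquad \xi=(d_i-xS)/\widehat S.$$

Here $\xi$ is a sum of $h$ independent centered terms bounded by $C/h$. Its variance $v(x)=(xS-x^2S_2)/\widehat S^2$ satisfies $|v|+|v'|\le C/h$.

Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[9/16,11/16]$. Extend $\theta$ from that interval to $\mathbb R$ with bounded first and second derivatives, and put $\Psi=\chi\sin(K\theta)$. Taylor expansion gives

$$\mathbb E[\Psi(\widehat X_i)\mid X_i=x]=\chi(x)\,\mathbb E\sin\big(K\theta(x)+K\theta'(x)\xi\big)+O\Big(h^{-1/2}+\frac{K\log K}h\Big).$$

Replacing the summands of $\xi$ one by one by centered Gaussians of the same variance costs $O(K^3/h^2)$, by a third-order Taylor expansion. Therefore

$$\mathbb E[\Psi(\widehat X_i)\mid X_i=x]=w(x)\sin(K\theta(x))+O\Big(\frac{\log^2K}K\Big),\qquad w=\chi\,e^{-K^2(\theta')^2v/2}.$$

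For $C_1$ large we have $w\ge\chi K^{-1/2}$. Also $|w'|=O(\log K)$, and $|\theta'|\ge8$ on the support of $w$. Integration by parts shows that $\int w\sin(K\theta)$ and $\int w\cos(2K\theta)$ are $O(K^{-1}\log K)$. Integrating against $\rho_\pm$ now yields

$$\mathbb E\,\Psi(\widehat X_i)=\pm\int w+O(K^{-1}\log^2K),\qquad\int w\ge cK^{-1/2}.$$

The average of $\Psi(\widehat X_i)$ over $I$ has conditional standard deviation at most $h^{-1/2}=o(K^{-1/2})$. Its sign therefore identifies the graphon with probability tending to one. ∎

*Proof of Theorem 3.1.* Part (i) follows from the two lemmas with $K=n+1$. For (ii), take

$$K=\min\big\{n+1,\ \lceil C_2\sqrt{n\log(Mn)}\rceil\big\}.$$

For $C_2$ large, Lemma A.1 shows that the two distributions of the whole sample are within $C/n$ in total variation. Since $K\ge\sqrt n$, Lemma A.2 applies in the stated range of $N$. For every $\widehat Q$, the triangle inequality gives

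$$\sum_\pm\mathbb E_{W_\pm}\mathrm{TV}(\widehat Q,P^N_{W_\pm})\ge(1-C/n)\,\mathrm{TV}(P^N_{W_+},P^N_{W_-})=1-o(1),$$

uniformly in $M$. This proves (ii).

Finally, we justify the $L^2$ bound stated after the theorem. The function $\Psi$ is $CK$-Lipschitz, and $\int\Psi(\rho_+-\rho_-)=4\int\chi\sin^2(K\theta)\ge c$. Hence $\|W_+-W_-\|_{L^2}\ge\frac58\|f_+-f_-\|_{L^1}\ge c/K$. ∎

### A.2 Proof of Theorem 3.2

We use the parameters in (2). We may assume that $N$ exceeds a constant, since otherwise the bounds hold by enlarging $C$.

There are three lemmas. The first constructs the soft blocks. The second shows that a weak perturbation of an independent-edge model is nearly determined by its small trees. The third shows that a graphon in $\mathcal W$ becomes such a perturbation once soft block labels are revealed.

**Lemma A.3 (Soft blocks).** There are $k\le C\sqrt N\ell^4$ polynomials of degree less than $k$ satisfying (3).

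*Proof.* Let $a=\lceil15\ell^2\rceil$, $q=\lceil e\pi/\sigma\rceil$ and $k=aq$. The Jackson kernel

$$\varphi(\vartheta)=\Big(\frac{\sin(q\vartheta/2)}{q\sin(\vartheta/2)}\Big)^{2a}$$

is an even, nonnegative trigonometric polynomial of degree less than $k$. It equals $1$ at zero. At distance at least $\sigma$ from $2\pi\mathbb Z$, it is at most $(\pi/(q\sigma))^{2a}\le\delta$.

Put $\vartheta_z=2\pi z/k$. Because the degree is less than $k$, the sum $\sum_z\varphi(\vartheta-\vartheta_z)$ is a constant $c_\varphi\ge1$. Define $x_z=\cos\vartheta_z$ and

$$\psi_z(\cos\vartheta)=\frac{\varphi(\vartheta-\vartheta_z)+\varphi(\vartheta+\vartheta_z)}{2c_\varphi}.$$

The right side is even in $\vartheta$, hence a polynomial in $\cos\vartheta$ of degree less than $k$. Since cosine is even and $1$-Lipschitz, (3) follows. ∎

Fix numbers $F_{ij}=F_{ji}\in[\kappa,1-\kappa]$ for distinct $i,j\le N$. A *weak model* consists of:

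- probability measures $\nu_i$ on finite sets $\Omega_i$ with $|\Omega_i|\le e^{31\ell^2}$;
- functions $\Delta_{ij}(u,v)=\Delta_{ji}(v,u)$ on $\Omega_i\times\Omega_j$ with $|\Delta_{ij}|\le\varepsilon$.

Its graph has independent positions $U_i\sim\nu_i$ and conditionally independent edges with probabilities $F_{ij}+\Delta_{ij}(U_i,U_j)$.

A *marked tree* has a mark $i_a\le N$ at every vertex. Marks may repeat, but adjacent marks differ. Its moment is

$$m(\tau)=\int\prod_{ab\in\tau}\Delta_{i_ai_b}(u_a,u_b)\prod_a\nu_{i_a}(du_a).$$

**Lemma A.4 (Comparison of weak models).** For a sufficiently small $c_0=c_0(\kappa)$, the following holds. Suppose two weak models have the same $F$, and $|m(\tau)-m'(\tau)|\le e^{-11\ell^2}$ for all marked trees with at most $s$ edges. Then their graph distributions are within $C\ell^{-3}$ in total variation.

*Proof.* We generate each graph from a larger array of bits and compare the distributions of the bits. Put $R=\lceil2\ell\rceil$ and $D=2R+1$.

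**Step 1: the bits.** Each round $r\le R$ has a bit $B^r_{ij}$ for every ordered pair $i\ne j$. Set

$$Y^r_{ij}=\frac{B^r_{ij}-F_{ij}}{F_{ij}(1-F_{ij})},\qquad(\mathcal K_{ij}f)(u)=t\int\Delta_{ij}(u,v)f(v)\,\nu_j(dv).$$

Then $|Y^r_{ij}|\le1/\kappa$. For now $t=1$. Starting from $p_i^0=1$ and $H^0_{ij}=0$, define

$$\begin{aligned}
H^r_{ij}&=\mathcal K_{ij}p_j^{r-1}-\tfrac12\int p_i^{r-1}\,\mathcal K_{ij}p_j^{r-1}\,d\nu_i,& h^r_{ij}&=H^r_{ij}-H^{r-1}_{ij},\\
\Lambda_i^r&=\prod_{j\ne i}\big(1+DY^r_{ij}h^r_{ij}\big),\qquad Z_i^r=\int\Lambda_i^rp_i^{r-1}\,d\nu_i,& p_i^r&=\Lambda_i^rp_i^{r-1}/Z_i^r.
\end{aligned}\tag{5}$$

The first line also defines $H^{R+1}$ and $h^{R+1}$. By induction, for all values of the bits, $p_i^r$ is a probability density with respect to $\nu_i$, $|H^r_{ij}|\le3\varepsilon/2$, and $\Lambda_i^r>0$. Note that $h^r$ depends only on earlier rounds.

Given $U$ and the earlier rounds, draw the bits of round $r$ independently as

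$$B^r_{ij}\sim\mathrm{Bernoulli}\big(F_{ij}+Dh^r_{ij}(U_i)\big).$$

In a final round, draw independently for $i<j$

$$B^*_{ij}\sim\mathrm{Bernoulli}\big(F_{ij}+DJ_{ij}(U_i,U_j)\big),\qquad J_{ij}(u,v)=\Delta_{ij}(u,v)-H^R_{ij}(u)-H^R_{ji}(v).$$

These are valid probabilities because $D\varepsilon\to0$.

Take independent $\mathrm{Bernoulli}(F_{ij})$ bits as the reference measure. Given $U$, the first $R$ rounds have likelihood ratio $\prod_i\prod_r\Lambda_i^r(U_i)$. This factorizes over nodes. Consequently, given these rounds, the $U_i$ are independent with distributions $p_i^R\nu_i$. The marginal log-likelihood ratio of these rounds is

$$\Gamma=\sum_{r\le R}\sum_i\log Z_i^r.$$

**Step 2: recovering the graph.** Independently for each pair $e=\{i,j\}$, let $A_e$ be a uniformly chosen one of the $D$ bits on that pair. The conditional means of these bits telescope, so the average of the bits is

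$$F_e+\Delta_e(U)+D^{-1}\sum_{r=1}^{R+1}\xi_e^r.$$

Here $\xi^r_e$ is the sum of the conditionally centered bits on $e$ in round $r$, the final round being $R+1$.

Given $U$ and the past, the $\xi_e^r$ are centered and independent across pairs. For any set $\mathcal E$ of pairs, the product over $\mathcal E$ of the partial sums in the last display is therefore a martingale. Hence

$$\mathbb E\Big[\prod_{e\in\mathcal E}A_e\,\Big|\,U\Big]=\prod_{e\in\mathcal E}\big(F_e+\Delta_e(U)\big).$$

So $A$ has exactly the distribution of the weak model. The selection rule is the same for both models, so it suffices to compare their bits.

**Step 3: a contraction estimate.** Fix the bits and regard (5) as a recursion for formal power series in $t$. This is well defined because $h=O(t)$ and $Z=1+O(t)$. The identity $\int p_i^r\,d\nu_i=1$ still holds.

Consider a norm on arrays of such series that is submultiplicative for entrywise products and has $\|1\|=1$. Suppose that integration has norm at most $1$, summation over a node index has norm at most $N$, and $\mathcal K$ has norm at most $\lambda$. Two such norms are given in Step 4. Assume

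$$N(3D\lambda/\kappa)^2\le\tfrac1{100},\qquad \Big\|D\sum_jY^r_{ij}h^r_{ij}\Big\|\le\frac{\|h^r\|}{300\lambda}\quad(r\le R).\tag{6}$$

We claim that

$$\|\Gamma\|\le N,\qquad\|h^{R+1}\|\le3\lambda\,5^{-R}.\tag{7}$$

Put $p^{-1}=0$ and $b_r=\|p^r-p^{r-1}\|$, so that $b_0=1$. Suppose $b_j\le5^{-j}$ for all $j<r$. Then $\|p^j\|\le2$ for $j<r$, and (5) gives $\|h^r\|\le3\lambda b_{r-1}$.

Using (6) and $\|\log(1+x)-x\|\le\|x\|^2$ for $\|x\|\le1/2$, we obtain successively

$$\|\log\Lambda^r\|\le0.02\,b_{r-1},\qquad\|\Lambda^r-1\|\le0.03\,b_{r-1},\qquad\|Z^r-1\|\le0.06\,b_{r-1}.$$

It follows that

$$b_r=\|p^{r-1}(\Lambda^r-Z^r)/Z^r\|\le\frac{2\cdot0.09}{0.94}\,b_{r-1}\le\frac{b_{r-1}}5.$$

This closes the induction. Since also $\|\log Z^r\|\le0.07\,b_{r-1}$, we obtain (7).

**Step 4: two norms.**

*The numerical norm.* For an array $f=\sum_df_dt^d$, let $\|f\|=\sum_d2^d\max|f_d|$, where the maximum is over node indices and positions. We can take $\lambda=2\varepsilon$, and the first condition in (6) holds for large $N$.

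For the second condition, generate the bits under either model, and compute $h^r$ from either model's recursion. Condition on $U$ and the earlier rounds. Then $h^r$ is fixed, and the $Y^r_{ij}$ are independent and bounded, with means of size at most $CD\varepsilon\le CN^{-1/2}$.

Let $w_d$ be the maximum absolute value of the coefficient of $t^d$ in $h^r$, and put $q=\ell^2$. For fixed $(i,u)$, Hoeffding's inequality shows that the coefficient of $t^d$ in $\sum_jY^r_{ij}h^r_{ij}(u)$ has $L^q$ norm at most $C\sqrt{Nq}\,w_d$. There are at most $e^{32q}$ pairs $(i,u)$, so taking the maximum costs a constant factor in $L^q$. Minkowski's inequality over $d$, followed by Markov's inequality, gives

$$\Big\|D\sum_jY^r_{ij}h^r_{ij}\Big\|\le CD\sqrt N\,\ell\,\|h^r\|$$

with conditional probability at least $1-e^{-q}$. This is trivially true if $\|h^r\|=\infty$. The constant depends only on $\kappa$.

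Since $D\sqrt N\ell\lambda\le Cc_0$, a small $c_0$ gives (6). Thus, under either model, there is an event $\mathcal G$ of probability at least $1-1/N$ on which (7) holds in this norm for both recursions. On $\mathcal G$, all the series converge absolutely at $t=1$, and their sums are the quantities of Step 1.

*The forest norm.* We can also run (5) symbolically. Each expression is a formal linear combination of marked forests with one root. A forest with $d$ edges stands for $t^d$ times the product of its edge kernels $\Delta$, integrated over all vertices except the root. Isolated non-root vertices are discarded. The operations act as follows:

- multiplication glues the roots;
- $\mathcal K_{ij}$ attaches a new root by one edge;
- integration forgets the root and adds an isolated root.

The coefficients depend on $F$, $D$ and the bits, and are **the same for both models**.

Give a forest with $d$ edges weight $N^{-2d}$. Take the weighted sum of absolute coefficients as the norm, maximized over node indices. It has the properties required in Step 3, with $\lambda=N^{-2}$. For large $N$, both conditions in (6) hold for all bits, the second because $DN/\kappa\le N^2/300$.

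By (7), the forests with at most $s$ edges in the expansion of $\Gamma$ have coefficients whose absolute values sum to at most $N^{2s+1}$.

**Step 5: the first $R$ rounds.** In $\Gamma$, the value of a forest at $t=1$ is the product of the moments of its components, each bounded by $1$ in absolute value. For a forest with at most $s$ edges, the values under the two models therefore differ by at most $se^{-11\ell^2}$. On $\mathcal G$, the numerical norm controls all higher orders. At $t=1$ we get

$$|\Gamma-\Gamma'|\le N^{2s+1}se^{-11\ell^2}+2N2^{-s}\le1/N.$$

Let $P,P'$ be the distributions of the first $R$ rounds. Then

$$\mathrm{TV}(P,P')=\mathbb E_P\big(1-e^{\Gamma'-\Gamma}\big)_+\le2/N.\tag{8}$$

**Step 6: the final round.** Fix either model and condition on an outcome in $\mathcal G$ of the first $R$ rounds. Define $\widetilde J$ like $J$, with $H^{R+1}$ in place of $H^R$. By (7), replacing $J$ by $\widetilde J$ costs at most $CN^2D\varepsilon5^{-R}\le1/N$ in total variation.

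We have $|\widetilde J_{ij}|\le4\varepsilon$. By the definition of $H^{R+1}$, the kernel $\widetilde J_{ij}$ has mean zero in each variable under the distributions $p_i^R\nu_i$ and $p_j^R\nu_j$.

Let $Q^*$ be the reference distribution of the final round, and let $U,U'$ be independent draws from $\bigotimes_ip_i^R\nu_i$. The chi-square divergence of the modified round from $Q^*$ satisfies

$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{D^2\widetilde J_{ij}(U_i,U_j)\widetilde J_{ij}(U_i',U_j')}{F_{ij}(1-F_{ij})}\Big).$$

Each fraction is bounded by $b=CD^2\varepsilon^2$, and $Nb\le C\ell^{-2}$. Expand the product over edge sets. A set with a vertex of degree one contributes zero, by centering. Every other nonempty set covers $v\ge3$ vertices and has $a\ge v$ edges. The number of such sets is at most

$$\binom Nv\binom{\binom v2}{a}\le(eN/v)^v(ev/2)^a.$$

Therefore

$$\chi^2\le\sum_{v=3}^N(eN/v)^v\sum_{a\ge v}(evb/2)^a\le2\sum_{v\ge3}(e^2Nb/2)^v\le C\ell^{-6}.$$

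The two full bit distributions are thus within $C\ell^{-3}$ of $P\otimes Q^*$ and $P'\otimes Q^*$, respectively. Together with (8) and Step 2, this proves the lemma. ∎

**Lemma A.5 (Tagged trees determine the distribution).** If $W,W'\in\mathcal W$ and $|T_W(\tau)-T_{W'}(\tau)|\le\delta$ for every tagged tree, then $\mathrm{TV}(P^N_W,P^N_{W'})\le C\ell^{-3}$.

*Proof.* Given the positions, assign node $i$ the tag $z$ with probability $\psi_z(g(U_i))$, independently of the other tags and of the edges. Do the same under $W'$, using its own degree function.

The tag probabilities $\pi_z,\pi_z'$ are the values of $T_W,T_{W'}$ at single vertices. The two tag vectors are therefore within $Nk\delta$ in total variation. Since $k\le N$, with probability at least $1-1/N$ under $W$ every observed tag has $\pi_z\ge N^{-3}$, and hence $\pi'_z\ge N^{-3}/2$. It suffices to compare the graphs conditionally on any such vector $(z_i)$.

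Given the tags, the positions are independent with densities $\psi_{z_i}(g(u))/\pi_{z_i}$. By Condition 2.1(b), the set

$$I_i=\{u:|g(u)-x_{z_i}|\le\sigma\}$$

is an interval of length at most $2\sigma/L_1$. By (3), its complement has conditional probability at most $2N^3\delta$.

Round $U_i$ to the nearest point of a $\delta$-net $\Omega_i\subset I_i$ with at most $1+1/\delta$ points, and let $\nu_i$ be the resulting distribution. The expected displacement is at most $3N^3\delta$. Rounding thus changes the graph distribution by at most $3LN^5\delta$ in total variation. Construct $\nu_i'$ from $W'$ in the same way, with the same bounds.

For a marked tree with at most $s$ edges, let $w(\tau)=\int\prod_{ab}W(u_a,u_b)\prod_a\nu_{i_a}(du_a)$, and define $w'(\tau)$ similarly. Before rounding, this integral equals $T_W(\tau)/\prod_a\pi_{z_{i_a}}$, where vertex $a$ has tag $z_{i_a}$. This ratio lies in $[0,1]$. The numerators for $W$ and $W'$ differ by at most $\delta$, and the denominators by at most $(s+1)\delta$. Including the rounding error,

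$$|w(\tau)-w'(\tau)|\le(s+2)N^{3(s+1)}\delta+12sLN^3\delta\le e^{-14\ell^2}.\tag{9}$$

Now set

$$F_{ij}=\iint W\,d\nu_i\,d\nu_j,\qquad\Delta_{ij}=W-F_{ij},\qquad\Delta'_{ij}=W'-F_{ij}.$$

Then $F_{ij}\in[\kappa,1-\kappa]$. Each graphon oscillates by at most $4L\sigma/L_1=\varepsilon/2$ on the product of its two intervals. Together with (9) for a single edge, this gives $|\Delta_{ij}|,|\Delta'_{ij}|\le\varepsilon$.

We have obtained two weak models with the same $F$. Expanding $\prod(W-F)$ writes $m(\tau)$ as a sum of at most $2^s$ terms. Each is a common coefficient, bounded by $1$ in absolute value, times at most $s$ factors of the form $w$. By (9),

$$|m(\tau)-m'(\tau)|\le s2^se^{-14\ell^2}\le e^{-11\ell^2}.$$

Lemma A.4 completes the proof. ∎

*Proof of Theorem 3.2.* We have $(s+1)(k+2)\le C\sqrt N\ell^5$, which is at most $n$ when $c$ is small. In (i), all the quantities $T_W(\tau)$ and $T_{W'}(\tau)$ therefore coincide, and Lemma A.5 applies.

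For (ii), the same inequality gives $n_0>k$ and $n_0\ge n/(3(s+1))$. Since $|\psi_z|\le1$ on $[0,1]$, its shifted Chebyshev coefficients are bounded by $2$. By (F2),

$$|\beta_z(j)|\le2k(n_0+1)e^{k^2/n_0}.$$

As $n\le N$, the statistic (4) is bounded in absolute value by

$$\exp\big(C\ell^2+Cs^2k^2/n\big)\le\exp(CN\ell^{10}/n).$$

There are at most $e^{C\ell^2}$ tagged trees. Chebyshev's inequality and a union bound give

$$\mathbb P\Big(\max_\tau|\widehat T(\tau)-T_W(\tau)|>\delta/4\Big)\le\frac{\exp(CN\ell^{10}/n)}M\le\frac1N,$$

provided $c$ is small. Each $T_W(\tau)$ is continuous in $W$ for the supremum norm. Outside this event, an admissible element of the dense sequence therefore exists, and $\max_\tau|T_{\widehat W}(\tau)-T_W(\tau)|\le\delta$. Lemma A.5 proves (ii). ∎

*Proof of Corollary 3.3.* For small fixed $c$ and large $n$, the size $N=\lfloor cN_\star/\log^{10}n\rfloor$ lies in $[n,n^2]$ and satisfies the hypothesis of Theorem 3.2(ii). Smaller sizes follow by deleting nodes. The lower bound follows from Theorem 3.1(ii), since $\log(Mn)\le2\log M$. ∎

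### A.3 Proof of Theorem 3.4

Let $q\in\{n+1,n+2\}$ be odd. Lyapunov's convexity theorem states that the range of a finite nonatomic $\mathbb R^d$-valued measure is convex. Applying it repeatedly gives a measurable map $\zeta:[0,1]\to\{1,\dots,2q\}$ such that

$$\int_{\{\zeta=a\}}u^j\,du=\frac1{2q(j+1)}\qquad(1\le a\le2q,\ 0\le j\le n).\tag{10}$$

Let $G_0$ be the adjacency matrix of a cycle of length $2q$, and $G_1$ that of two disjoint cycles of length $q$. Set

$$V_b(u,v)=\frac14+\frac{u+v}{100}+\frac12G_b(\zeta(u),\zeta(v)),\qquad b=0,1.$$

Both graphons take values in $[0.25,0.77]$. Since $G_0$ and $G_1$ are $2$-regular, they share an affine degree function with slope $1/100$.

**Equality on $n$ nodes.** The distribution $P^n_{V_b}$ is determined by the densities of graphs $H$ on $n$ nodes. Expand the product over the edges of $H$. By (10), each term factors into a quantity independent of $b$ and the homomorphism density of a subgraph of $H$ in $G_b$.

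A connected graph with fewer than $q$ vertices cannot wind around a cycle of length at least $q$. Once the image of one vertex is fixed, its homomorphisms into such a cycle correspond bijectively to those into the infinite path. Its densities in $G_0$ and $G_1$ are therefore equal. Densities multiply over components, so $P^n_{V_0}=P^n_{V_1}$.

**Separation.** It suffices to treat $N=\lceil Cn\log n\rceil$. Put $h=\lceil2\cdot10^4\log N\rceil$. By Hoeffding's inequality, with probability at least $1-2N^{2h}e^{-2\cdot10^{-4}h^2}\to1$, the edge density between every two disjoint sets of $h$ nodes is within $0.01$ of its conditional mean given the positions. For $C$ large, Chernoff's inequality shows that every class of $\zeta$ contains at least $h$ nodes with probability tending to one. Assume that both events hold.

Call a pair of disjoint $h$-sets *heavy* if its edge density is at least $0.74$. Under $V_1$, there are $q$ disjoint $h$-sets in cyclic order such that all consecutive pairs are heavy: take one set from each class along a cycle of $G_1$.

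Under $V_0$, a heavy pair has conditional mean at least $0.73$. At least $92\%$ of its node pairs must then have adjacent classes in the bipartite graph $G_0$. Let $\alpha,\alpha'$ be the fractions of the two sets on one side of the bipartition. Then $\alpha(1-\alpha')+\alpha'(1-\alpha)>1/2$, so $2\alpha-1$ and $2\alpha'-1$ have opposite signs. Signs cannot alternate around a cycle of odd length $q$.

The existence of such a cycle of heavy pairs thus has probability tending to one under $V_1$ and to zero under $V_0$. ∎
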